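# Bernoulli Sampling Is Asymptotically Optimal for Noisy Subset Selection with Gaussian Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to minimize a black-box loss over subsets is to include items independently at random and to learn the inclusion probabilities from score-function gradients. We show that, for a broad family of random losses observed with noise, nothing better is asymptotically possible. We consider subsets that contain a fixed fraction of $n$ items, and a centered Gaussian loss with covariance $\xi(R)/n$, where $R$ is the normalized overlap of two subsets and $\xi$ is a fixed polynomial with nonnegative coefficients. Evaluations carry Gaussian noise of variance $\sigma^2\gg 1/n$. For every $\tau>0$, we prove that the best expected loss attainable with $\tau\sigma^2n^2$ adaptive evaluations and unlimited computation converges as $n\to\infty$, and we express the limit through a control problem for a single item. The result covers both the loss of the returned subset and the average loss of the evaluated subsets. Bernoulli sampling, with a repair of the cardinality and a linear correction of the score-function gradient, attains the limit to any accuracy using a number of parameter updates that does not depend on $n$. We also identify an explicit functional of $\xi$ that governs the progress possible at small $\tau$.

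## 1 Introduction

This paper studies how well the *Subset Selection Problem*

$$\min_{C\in\mathcal C^k}\ell(C),\qquad \mathcal C^k:=\{C\subseteq\{1,\dots,n\}:|C|=k\}, \tag{P}$$

can be solved with a given number of evaluations of $\ell$. Greenstein et al. (2025) approach (P) by minimizing the expected loss of a random subset. In their Bernoulli formulation, the distribution $\phi_{\boldsymbol w}$ includes item $i$ independently with probability $w_i$. They prove that Stochastic Mirror Descent with a score-function gradient converges to stationarity for every bounded loss.

Two questions remain. First, a stationary point need not be good, so it is unclear whether independent sampling can compete with other uses of the same evaluations, such as correlated designs, local search or Bayesian optimization. Second, those authors observe empirically that performance depends on how much the loss of one subset reveals about overlapping subsets (their Remark 6.1 and Appendix G). One would like to quantify this dependence.

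We answer both questions in a model in which the relation between overlapping subsets is the only structure. Fix a rational $\kappa\in(0,1)$ and let $k=\kappa n$. Fix a nonzero polynomial $\xi(q)=\sum_{p=1}^P\xi_pq^p$ with $\xi_p\ge0$. The loss is a centered Gaussian process with

$$\mathbb E[\ell(C)\ell(C')]=\frac1n\,\xi\!\left(\frac{|C\cap C'|/k-\kappa}{1-\kappa}\right). \tag{1.1}$$

The coefficient $\xi_p$ measures the strength of interactions among $p$ items, so $\xi(q)=q$ gives an additive loss. A fixed subset has loss of order $n^{-1/2}$, while the minimum is negative and of order one.

An *algorithm* knows $\xi$ and a noise level $\sigma=\sigma_n>0$. It adaptively chooses $C_1,\dots,C_T\in\mathcal C^k$, observes each $\ell(C_t)$ with independent $N(0,\sigma^2)$ noise, and returns $\hat C\in\mathcal C^k$. It may be randomized, and its computation is unrestricted. Noise is natural when an evaluation involves training and validating a model. For $\beta\in[0,1]$, the *risk* of the algorithm is

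$$\mathcal R_\beta:=\mathbb E\Big[(1-\beta)\,\ell(\hat C)+\frac\beta T\sum_{t=1}^T\ell(C_t)\Big]. \tag{1.2}$$

After subtracting $\mathbb E\min\ell$, this is the Bayesian simple regret when $\beta=0$, and the Bayesian regret per evaluation when $\beta=1$. Throughout, the budget is the integer

$$T=\tau\sigma^2n^2,\qquad\text{with }\tau>0\text{ fixed}. \tag{1.3}$$

**Contribution.** In the model (1.1)–(1.3) with $\sigma^2n\to\infty$, we prove the following.

- The optimal risk converges to $-V_\beta(\tau)$, where $V_\beta(\tau)$ is the value of a control problem for one item.
- Bernoulli sampling with corrected score-function gradients attains this limit to any accuracy, in a number of batches that does not depend on $n$.
- If also $\sigma^2\log n\to0$, both statements hold for exact evaluations of a loss that has an unstructured component of variance $\sigma^2$.
- As $\tau\to0$, the value $V_0(\tau)$ equals $\big(\tau\int_0^1(1-q)\xi'(q)^2dq\big)^{1/2}$ up to factors that do not depend on $\xi$.

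**Related Work.** Covariances that depend on overlap are a classical model of fitness landscapes (Stadler and Happel, 1999). Related priors are used in combinatorial Bayesian optimization (Baptista and Poloczek, 2018; Oh et al., 2019). Regret is known up to constant or logarithmic factors for linear bandits (Rusmevichientong and Tsitsiklis, 2010; Deshpande and Montanari, 2012) and for adversarial combinatorial bandits with polynomial link functions (Han et al., 2021). Srinivas et al. (2010) give upper bounds for Gaussian process bandits. We know of no earlier determination of the limiting optimal risk for (1.1) with interactions.

The loss (1.1) is a mixed $p$-spin Hamiltonian at fixed magnetization. For such Hamiltonians on the hypercube, with all coefficients known, Montanari (2019) and El Alaoui et al. (2021) construct message passing algorithms whose performance is described by a scalar control problem. Huang and Sellke (2025) prove hardness for Lipschitz algorithms, and Bhamidi et al. (2025) prove sharp hardness for online selection of dense submatrices. See Mourrat (2025) and Montanari (2026) for surveys. These lower bounds restrict the class of algorithms and do not charge for evaluations. We allow every algorithm and determine the effect of the budget.

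The self-consistent covariance in our control problem is the state evolution of that literature. Related work shows that a given first-order method has a deterministic limiting trajectory (Benning and Döring, 2024), and reduces general first-order methods to message passing (Celentano et al., 2020). In our setting there are more than linearly many adaptive queries, each of which reveals very little.

Several tools are borrowed. The gradient estimator is that of Williams (1992), in the form used by Greenstein et al. (2025). The Gaussian conditioning technique is due to Bolthausen (2014). Lemma 4.1 is an energy increment argument in the style of Frieze and Kannan (1999); compare Eldan (2020). Conditioning on a weak Gaussian observation is the device behind stochastic localization (El Alaoui and Montanari, 2022). We also use the transportation inequality of Talagrand (1996).

## 2 Preliminaries

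The letter $K$ denotes constants that depend only on $\xi,\kappa,\tau$ and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $a=-\sqrt{\kappa/(1-\kappa)}$ and $b=-1/a$. We encode a subset by $x\in\{a,b\}^n$, with $x_i=b$ when item $i$ is included. Then $\mathcal C^k$ becomes

$$\mathcal S:=\Big\{x\in\{a,b\}^n:\sum_ix_i=0\Big\}.$$

Every $x\in\mathcal S$ has $\|x\|^2=n$, and the argument of $\xi$ in (1.1) is $R(x,y):=\langle x,y\rangle/n$. A variable in $\{a,b\}$ with mean $u$ has variance

$$v(u):=(u-a)(b-u)=1+(a+b)u-u^2 .$$

Define $F(x):=\big(\sqrt{\xi_p}\,n^{(1-p)/2}x^{\otimes p}\big)_{p\le P}$, so that $\langle F(x),F(y)\rangle=n\xi(R(x,y))$. We realize the loss as $\ell(x)=-\langle G,F(x)\rangle/n$, with $G$ a standard Gaussian vector. Let $\nabla F(x)$ be the matrix with rows $\partial_iF(x)$. With $R=R(x,y)$, differentiation gives

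$$\langle\partial_iF(y),F(x)\rangle=\xi'(R)\,x_i,\qquad \nabla F(x)\nabla F(y)^\top=\xi'(R)I+\xi''(R)\frac{yx^\top}{n}. \tag{2.1}$$

For a vector $\theta$ in the feature space, write $\theta(x):=\langle\theta,F(x)\rangle$. By the Cauchy–Schwarz inequality,

$$\|\nabla^d\theta(x)\|_F^2\le Kn^{1-d}\|\theta\|^2\qquad\text{for }x\in[a,b]^n,\ d\ge0. \tag{2.2}$$

For $\Lambda\succeq0$ let $\Pi(\Lambda):=I-(I+\Lambda)^{-1}$. Then $0\preceq\Pi(\Lambda)\preceq I$ and $\Pi(\Lambda)\preceq\Lambda$. Moreover,

$$y^\top\Pi(\Lambda)y=\min_\theta\big\{\|y-\theta\|^2+\theta^\top\Lambda\theta\big\}, \tag{2.3}$$

with the minimum attained at $\theta=(I+\Lambda)^{-1}y$. The next lemma is standard.

**Lemma 2.1 (adaptive Gaussian measurements).** *Let $\mathbf G$ be a standard Gaussian vector, independent of a seed $\omega$.*

1. *Let $q_1,q_2,\dots$ be orthonormal, let $z_t=\langle q_t,\mathbf G\rangle$, and suppose that $q_t$ is a function of $(\omega,z_{<t})$. Then the $z_t$ are i.i.d. $N(0,1)$ and independent of $\omega$, and $\mathbb E[\mathbf G\mid\omega,z_{\le t}]=\sum_{s\le t}z_sq_s$.*
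2. *Suppose that $\mathbf G=(G,\zeta)$ and that one observes $\langle y_t,G\rangle+\zeta_t$ for adaptively chosen $y_t$. Then part 1 applies to the Gram–Schmidt orthonormalization of these measurements. The $G$-components $\theta_t$ of the vectors $q_t$ satisfy $\sum_{s\le t}\theta_s\theta_s^\top=\Pi\big(\sum_{s\le t}y_sy_s^\top\big)$.*

We call the $z_t$ *innovations*. We now define the control problem.

**Definition 2.1 (single-item policy).** A *policy* with $J$ rounds consists of weights $\pi_1,\dots,\pi_J\ge0$ with sum one, and variables $U_1,\dots,U_{J+1}\in[a,b]$ with mean zero. Each $U_j$ is a measurable function of a seed $\omega$ and of $Y_1,\dots,Y_{j-1}$, where

$$Y_j=\sqrt{e_j}\,g_j+\zeta_j,\qquad e_j:=\tau\pi_jv(U_j),$$

$$(g_1,\dots,g_{J+1})\sim N(0,\Gamma),\qquad \Gamma_{jl}=\xi'\big(\mathbb E[U_jU_l]\big).$$

Here $\omega$, $g$ and the standard normal variables $\zeta_j$ are independent. The *value* of the policy is $\sum_{m=1}^{J+1}\lambda_m\mathbb E[U_mg_m]$, where $\lambda_m=\beta\pi_m$ for $m\le J$ and $\lambda_{J+1}=1-\beta$. Let $V_\beta(\tau)$ be the supremum of the values of all policies.

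The definition is not circular, because the law of $(U_1,\dots,U_j)$ involves only $g_1,\dots,g_{j-1}$. The matrix $\Gamma$ is positive semidefinite by the Schur product theorem. Informally, $U_j$ encodes the item's inclusion probability in round $j$, and $g_j$ is its marginal benefit. The item learns at rate $v(U_j)$, so it stops learning when it commits to being in or out. Other items affect it only through $\Gamma$.

Let $(c_{jl})$ be the inverse of the lower Cholesky factor of $I+[\sqrt{e_je_l}\,\Gamma_{jl}]_{j,l\le J}$. Its entries lie in $[-1,1]$, and its $j$th row depends only on $U_1,\dots,U_j$. Define $A_j\in\mathbb R^{J+1}$ by

$$A_{j,m}:=\sum_{l\le j}c_{jl}\sqrt{e_l}\,\Gamma_{lm}. \tag{2.4}$$

For a vector $e\ge0$ and vectors $\Phi_m$ with Gram matrix $\Gamma$, define

$$D(\Gamma,e):=\Big[\Phi_m^\top\,\Pi\Big(\sum_le_l\Phi_l\Phi_l^\top\Big)\Phi_{m'}\Big]_{m,m'}=\Gamma-(I+\Gamma\operatorname{diag}e)^{-1}\Gamma . \tag{2.5}$$

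This function is continuous on $\{\Gamma\succeq0,\ e\ge0\}$.

**Lemma 2.2 (innovation form).** *A policy can equivalently be specified by its weights and by arbitrary mean-zero rules $U_j=f_j(\omega,Z_{<j})\in[a,b]$, where $Z_1,\dots,Z_J$ are i.i.d. $N(0,1)$ and independent of $\omega$. In this form,*

$$\mathbb E[U_mg_m]=\mathbb E\Big[U_m\sum_{j\le J}A_{j,m}Z_j\Big],\qquad \sum_{l\le j}A_lA_l^\top=D\big(\Gamma,(e_1,\dots,e_j,0,\dots,0)\big).$$

*The supremum $V_\beta(\tau)$ is unchanged if one allows only interior policies, meaning that all $\pi_j>0$ and all rules are bounded away from $a$ and $b$.*

## 3 Algorithm

Our method runs one copy of a policy for each item. To *repair* $x\in\{a,b\}^n$ is to change the smallest possible number of coordinates, by any fixed rule, so as to obtain $x'\in\mathcal S$.

**Algorithm 1: Bernoulli Policy Learner**

> **Input:** an interior policy in innovation form, and batch sizes $T_j$ with $\sum_jT_j=T$ and $T_j/T\to\pi_j$.
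>
> 1. Draw independent seeds $\omega_1,\dots,\omega_n$.
> 2. For $j=1,\dots,J$:
>    - Set $u_{j,i}=f_j(\omega_i,Z_{1,i},\dots,Z_{j-1,i})$ and $w_{j,i}=(u_{j,i}-a)/(b-a)$ for all $i$.
>    - Draw $T_j$ samples $x_t\sim\phi_{\boldsymbol w_j}$ and evaluate their repairs $x_t'$. Let $o_t$ be the answer divided by $-\sigma$.
>    - Compute $\hat Y_{j,i}=T_j^{-1/2}\sum_t\chi_{t,i}\,o_t$, where $\chi_{t,i}=(x_{t,i}-u_{j,i})/\sqrt{v(u_{j,i})}$.
>    - Compute $Z_j\in\mathbb R^n$ by the correction (3.1).
> 3. Define $u_{J+1}$ and $\boldsymbol w_{J+1}$ in the same way, and return the repair of a sample from $\phi_{\boldsymbol w_{J+1}}$.

Apart from the repair and a scaling of each coordinate, $\hat Y_j$ is the batch average of estimator (6.4) of Greenstein et al. (2025).

To define the correction, write $o_t=\langle G,F(x_t')\rangle/(\sigma n)+\zeta_t$. Let $\mathbf G$ consist of $G$, the $\zeta_t$, and $nJ$ auxiliary standard normal variables drawn by the algorithm. Then $\hat Y_j=L_j\mathbf G$ for a known matrix $L_j$. Let $c^i_{jl}$ and $e^i_l$ be the quantities of Section 2 for item $i$. Set

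$$B_j=\Big(\sum_{l\le j}\operatorname{diag}_i(c^i_{jl})L_l\Big)\Big(I-\sum_{l<j}\Psi_l^\top\Psi_l\Big),\qquad \Psi_j=(B_jB_j^\top)^{-1/2}B_j,\qquad Z_j=\Psi_j\mathbf G. \tag{3.1}$$

Thus $\Psi_j$ is obtained by replacing the singular values of $B_j$ with ones. If some of them vanish, unused auxiliary coordinates serve as the corresponding right singular vectors. In either case, $\Psi_j$ is a nearest matrix to $B_j$ in Frobenius norm among those with orthonormal rows.

**Remark 3.1 (implementation).** The vector $Z_j$ is a known linear function of $\hat Y_1,\dots,\hat Y_j$ and the auxiliary variables. Algorithm 1 therefore needs only linear algebra of size polynomial in $n$ and $T$, and $n(J+1)$ calls to fixed rules. Every subset that it evaluates has size exactly $k$.

**Theorem 3.1 (Algorithm 1 guarantees, informal).** *In the model (1.1)–(1.3) with $\sigma^2n\to\infty$, Algorithm 1 with a suitable policy comes arbitrarily close to the limiting risk of the best algorithm.*

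Section 7 gives the precise statement.

## 4 Probability Distributions over Subsets

The queries of a general algorithm can have any empirical distribution. We show that, for almost every item, such a distribution is essentially no more informative than a bounded mixture of Bernoulli distributions. The results of this section are deterministic, so they can be applied to each realization of an adaptive algorithm.

For a distribution $\mu$ on $\mathcal S$, let $s(\mu):=\|\operatorname{Cov}\mu\|/n\in[0,1]$.

**Lemma 4.1 (decomposition).** *For every integer $r\ge1$, every distribution on $\mathcal S$ is a mixture $\sum_{l=1}^{2^r}\pi_l\mu_l$ of distributions on $\mathcal S$ with $\sum_l\pi_ls(\mu_l)^{1/4}\le(4/r)^{1/8}$.*

The components may still be far from product distributions. The next lemma nevertheless bounds the information they provide in terms of their means alone.

**Lemma 4.2 (comparison with Bernoulli sampling).** *Let $\mu_1,\dots,\mu_N$ be distributions on $\mathcal S$ with means $u_1,\dots,u_N$, and let $\pi_1,\dots,\pi_N\ge0$ have sum at most one. Let $u_{N+1},\dots,u_M\in\operatorname{conv}\mathcal S$ be arbitrary. Put*

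$$\gamma=\sum_l\pi_ls(\mu_l)^{1/4},\qquad \Lambda=\tau\sum_l\pi_l\mathbb E_{\mu_l}[FF^\top],\qquad \hat\Gamma_{mm'}=\xi'(R(u_m,u_{m'})).$$

*For each item $i$, put $e^i_l=\tau\pi_lv(u_{l,i})$ for $l\le N$ and $e^i_l=0$ for $l>N$, and let*

$$Q^i_{mm'}=\partial_iF(u_m)^\top\,\Pi(\Lambda)\,\partial_iF(u_{m'}).$$

*Then:*

1. $\big\|\sum_l\pi_l\big(\mathbb E_{\mu_l}F-F(u_l)\big)\big\|\le K\gamma\sqrt n$.
2. *There are $\epsilon_i\ge0$ with $\sum_i\epsilon_i\le KM^2$ such that, for every $i$,*
$$Q^i\preceq D(\hat\Gamma,e^i)+K(\gamma+1/n)\hat\Gamma+\epsilon_iI .$$

Here $Q^i$ is the part of the covariance of item $i$'s partial derivatives that the queries explain. The matrix $D(\hat\Gamma,e^i)$ is the corresponding quantity in the single-item problem.

## 5 Relations Between Black-Box Algorithms and Policies

We next convert an arbitrary algorithm into a policy. By fixing its seed, we may assume that the algorithm is deterministic. Let $x_t$ be its queries, and apply Lemma 2.1 with $y_t=F(x_t)/(\sigma n)$. This gives innovations $z_t$ and vectors $\theta_t$ such that

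$$\hat G:=\mathbb E[G\mid z]=\sum_tz_t\theta_t,\qquad \sum_{s\le t}\theta_s\theta_s^\top=\Pi\Big(\frac\tau T\sum_{s\le t}F(x_s)F(x_s)^\top\Big). \tag{5.1}$$

Taking traces gives $\sum_t\|\theta_t\|^2\le\tau\xi(1)n$, and hence $\mathbb E\|\hat G\|^2\le Kn$.

The posterior mean of the loss is nonlinear, and the points at which we evaluate it depend on all the answers. The following lemma rewrites its expectation as a sum over items.

**Lemma 5.1 (linearization).** *Let $u_1,\dots,u_M\in\operatorname{conv}\mathcal S$ and a label $\Theta$ be functions of $z$. Suppose that $M$ and the number of labels stay bounded as $n\to\infty$. On an enlarged probability space there are a variable $S$ that includes $\Theta$, i.i.d. standard normal variables $W_1,\dots,W_T$ independent of $S$, and vectors $h_{t,m}\in\mathbb R^n$, such that:*

1. *$z_{\le t}$ is a function of $(S,W_{\le t})$, and $h_{t,m}$ is a function of $(S,W_{<t})$.*
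2. $\mathbb E\sum_t\|h_{t,m}-\nabla\theta_t(u_m)\|^2=o(n)$.
3. *Uniformly over functions $\lambda(\Theta)\in[0,1]$,*
$$\mathbb E\big[\lambda\,\langle\hat G,F(u_m)\rangle\big]=\mathbb E\Big[\lambda\sum_tW_t\langle h_{t,m},u_m\rangle\Big]+o(n).$$

Each item therefore has a martingale $\sum_tW_th_{t,m,i}$ whose quadratic variation is controlled by Lemma 4.2. A policy can simulate the entire algorithm, using its own observations to drive the martingale of one random item. This yields the lower bound.

**Theorem 5.1 (no algorithm beats the policies).** *In the model (1.1)–(1.3) with $T\to\infty$, every sequence of algorithms satisfies $\liminf_n\mathcal R_\beta\ge-V_\beta(\tau)$.*

## 6 The Corrected Stochastic Gradient

We now show that Algorithm 1 realizes the value of its policy. In this section $\sigma^2n\to\infty$, and constants may depend on the policy. For random matrices, $X\approx X'$ means that $\mathbb E\|X-X'\|_F^2=o(n)$.

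**Lemma 6.1 (score identity).** *Let the pairs $(x_i,\chi_i)$ be independent, with $x_i\in\{a,b\}$, $\mathbb E\chi_i=0$ and $\mathbb E\chi_i^2\le1$. Then*

$$\big\|\mathbb E[\chi_iF(x)]-\mathbb E[\chi_ix_i]\,\partial_iF(\mathbb Ex)\big\|\le Kn^{-1/2}.$$

**Lemma 6.2 (properties of the correction).** *In Algorithm 1, the tuples $(\omega_i,Z_{\cdot,i},u_{\cdot,i})$ are independent copies of the policy. Moreover, the block $\Psi_j^G$ of $\Psi_j$ that acts on $G$ satisfies*

$$\Psi_j^G\approx\sum_{l\le j}\operatorname{diag}_i\Big(c^i_{jl}\sqrt{e^i_l}\Big)\nabla F(u_l).$$

**Theorem 6.1 (risk of Algorithm 1).** *In the model (1.1)–(1.3) with $\sigma^2n\to\infty$, the risk of Algorithm 1 converges to minus the value of its policy.*

## 7 Optimality Results

Theorems 5.1 and 6.1, together with Lemma 2.2, give our main result.

**Theorem 7.1 (optimal learning curve).** *Fix $\kappa$, $\xi$, $\tau$ and $\beta$ as in (1.1)–(1.3), and suppose that $\sigma^2n\to\infty$. Then*

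$$\lim_{n\to\infty}\ \inf_{\text{algorithms}}\mathcal R_\beta=-V_\beta(\tau).$$

*For every $\varepsilon>0$ there is a policy, independent of $n$ and $\sigma$, for which Algorithm 1 satisfies $\lim_n\mathcal R_\beta\le-V_\beta(\tau)+\varepsilon$.*

**Remark 7.1 (on the noise level).** Some condition on $\sigma$ is necessary. Since $\|\theta_t\|\le1$, (5.1) gives $\mathcal R_\beta\ge-\sqrt{\xi(1)T/n}$ for every algorithm. This bound tends to zero if $\sigma^2n\to0$.

The theorem extends to exact evaluations, the oracle model of Greenstein et al. (2025), when the loss has an unstructured component.

**Corollary 7.1 (exact evaluations).** *Let $\tilde\ell(C)=\ell(C)+\sigma\zeta_C$, where the $\zeta_C$ are i.i.d. standard normal, independent of $\ell$, and drawn once. Suppose that evaluations return $\tilde\ell$ exactly, and that the risk is measured with $\tilde\ell$. If $\sigma^2n\to\infty$ and $\sigma^2\log n\to0$, both conclusions of Theorem 7.1 hold.*

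We finally use the control problem to quantify the role of overlap. Define

$$\mathcal I(\xi):=\int_0^1(1-q)\,\xi'(q)^2\,dq,\qquad \gamma_\kappa:=\frac{\varphi(z_\kappa)}{\sqrt{\kappa(1-\kappa)}},$$

where $\varphi$ is the standard normal density and $z_\kappa$ is its upper $\kappa$-quantile.

**Theorem 7.2 (dependence on the covariance).** *For $\kappa$ and $\xi$ as in (1.1):*

1. *$V_0(\tau)\le2\sqrt{\tau\,\mathcal I(\xi)}$ for every $\tau>0$.*
2. $\liminf_{\tau\to0}V_0(\tau)/\sqrt\tau\ge\gamma_\kappa\sqrt{\mathcal I(\xi)/6}$.
3. *If $\xi(q)=q$ and $\kappa=1/2$, then $V_0(\tau)=\sqrt{2\tau/(\pi(1+\tau))}$ for every $\tau>0$.*

For a single order of interaction, $\mathcal I(q^p)=p/(4p-2)$, which lies in $(1/4,1/2]$ for every $p$. Interactions of high order thus permit the same initial progress as an additive loss, up to a constant. In contrast, $\xi(q)=L^{-1}\sum_{j=1}^Lq^{2^j}$ has the same variance and $\mathcal I(\xi)=\Theta(1/L)$. Initial progress is slow when the variance is spread over many scales of interaction order.

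## 8 Conclusions

For Gaussian losses of the form (1.1) with noise variance $\sigma^2\gg1/n$, independent Bernoulli sampling and score-function gradients are asymptotically as powerful as any black-box method at every budget $\tau\sigma^2n^2$. Our formula for the optimum is variational, and we have solved it in closed form only in one additive case. We do not claim that the mirror descent update itself is optimal, and it would be interesting to know whether a time-dependent mirror map can express an optimal policy. The optimal curve for bounded $\sigma^2n$, and the case $k=o(n)$, are not covered by our results.

## A Proofs of Section 2

*Proof of Lemma 2.1.* By induction on $t$, given $(\omega,z_{\le t})$ the vector $\mathbf G-\sum_{s\le t}z_sq_s$ is standard Gaussian on the orthogonal complement of $q_1,\dots,q_t$. This proves part 1.

In part 2, the observations and the innovations determine each other recursively, given $\omega$. Let $Y$ have rows $y_1,\dots,y_t$. The projection onto the row space of $[Y\ \ I]$ has $G$-block $Y^\top(I+YY^\top)^{-1}Y=\Pi(Y^\top Y)$. ∎

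*Proof of Lemma 2.2.* Write $g_m=\langle\Phi_m,G^\circ\rangle$ with $G^\circ$ standard Gaussian, and apply Lemma 2.1 with $y_j=\sqrt{e_j}\Phi_j$. The innovations are $Z_j=\sum_{l\le j}c_{jl}Y_l$, and $\theta_j=\sum_{l\le j}c_{jl}\sqrt{e_l}\Phi_l$. Hence $\langle\theta_j,\Phi_m\rangle=A_{j,m}$, which gives both identities.

Conversely, given rules in innovation form, compute $\Gamma$ from them. Draw $g\sim N(0,\Gamma)$ and define $U_j,Y_j,Z_j$ recursively. By Lemma 2.1, the $Z_j$ are i.i.d. standard normal and independent of $\omega$. So the $U_j$ have the law from which $\Gamma$ was computed.

For the last claim, replace $f_j$ by $(1-c)f_j$ and $\pi_j$ by $(1-c)\pi_j+c/J$. The result is an interior policy. The coefficients (2.4) are bounded and continuous in $c$, so the value converges to the original value as $c\to0$. ∎

## B Proofs of Section 4

*Proof of Lemma 4.1.* Start with a single component. At each step, split every component $\mu$, with mean $u$, according to the sign of $\rho=\langle x-u,\mathbf e\rangle$, where $\mathbf e$ is a top unit eigenvector of $\operatorname{Cov}\mu$.

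Since $|\rho|\le2\sqrt n$, we have $\mathbb E|\rho|\ge\mathbb E\rho^2/(2\sqrt n)=s(\mu)\sqrt n/2$. The split therefore increases the average squared norm of the mean by at least

$$\mathbb E\big(\mathbb E[\rho\mid\rho>0\text{ or not}]\big)^2\ge(\mathbb E|\rho|)^2\ge ns(\mu)^2/4 .$$

This average always lies in $[0,n]$. Hence one of the first $r$ mixtures has $\sum_l\pi_ls(\mu_l)^2\le4/r$. Apply Jensen's inequality, and add components of weight zero if needed. ∎

*Proof of Lemma 4.2.* Since $\xi'$ has nonnegative coefficients, there is a map $\Phi$ with $\langle\Phi(x),\Phi(y)\rangle=\xi'(R(x,y))$.

Let $x,x'$ be independent samples from a distribution $\mu$ on $\mathcal S$ with mean $u$. For $y\in\{x',u\}$ we have $\mathbb E(R(x,y)-R(u,y))^2\le s(\mu)$. Since $\xi$ and $\xi'$ are Lipschitz on $[-1,1]$,

$$\|\mathbb E_\mu F-F(u)\|^2=\mathbb E\langle F(x)-F(u),F(x')-F(u)\rangle\le Kn\,s(\mu)^{1/2},$$

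$$\big\|\mathbb E\big[(\Phi(x)-\Phi(u))(\Phi(x)-\Phi(u))^\top\big]\big\|_F^2=\mathbb E\langle\Phi(x)-\Phi(u),\Phi(x')-\Phi(u)\rangle^2\le Ks(\mu). \tag{B.1}$$

The first bound gives part 1. We prove part 2 in two steps.

*Removing the means.* Let $\Lambda_0=\tau\sum_l\pi_l\operatorname{Cov}_{\mu_l}(F)$. The matrix $\Lambda-\Lambda_0$ is positive semidefinite of rank at most $N$. So is

$$\Delta:=\Pi(\Lambda)-\Pi(\Lambda_0)=(I+\Lambda_0)^{-1}-(I+\Lambda)^{-1},$$

and $\Delta\preceq I$. The contribution of $\Delta$ to $Q^i$ is positive semidefinite with trace $\epsilon_i:=\sum_m\partial_iF(u_m)^\top\Delta\,\partial_iF(u_m)$. By (2.1),

$$\sum_i\epsilon_i\le\sum_m\|\nabla F(u_m)\|^2\operatorname{tr}\Delta\le KM^2 .$$

*Bounding the rest.* Fix $i$ and $\alpha\in\mathbb R^M$. Put

$$y=\sum_m\alpha_m\Phi(u_m),\qquad \vartheta=\Big(I+\sum_le^i_l\Phi(u_l)\Phi(u_l)^\top\Big)^{-1}y,\qquad \eta(x)=\langle\vartheta,\Phi(x)\rangle .$$

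Then $\|\vartheta\|^2\le\|y\|^2=\alpha^\top\hat\Gamma\alpha$. Also $y-\vartheta=\sum_ld_l\Phi(u_l)$ with $d_l=e^i_l\eta(u_l)$, so $\sum_l|d_l|\le K\|y\|$. By (2.3) and (2.5),

$$\alpha^\top D(\hat\Gamma,e^i)\alpha=\|y-\vartheta\|^2+\sum_le^i_l\eta(u_l)^2. \tag{B.2}$$

We apply (2.3) to $\Lambda_0$ and $\tilde y=\sum_m\alpha_m\partial_iF(u_m)$, with the test vector $\theta=\sum_m(\alpha_m-d_m)\partial_iF(u_m)$. The two identities in (2.1) give

$$\theta(x)=x_i\eta(x),\qquad \|\tilde y-\theta\|^2\le\|y-\vartheta\|^2+K\|y\|^2/n .$$

For $x\sim\mu_l$, write

$$x_i\eta(x)-u_{l,i}\eta(u_l)=(x_i-u_{l,i})\eta(u_l)+x_i\big(\eta(x)-\eta(u_l)\big).$$

The first term on the right has second moment $v(u_{l,i})\eta(u_l)^2\le K\|y\|^2$. By (B.1), the second has second moment at most $Ks(\mu_l)^{1/2}\|y\|^2$. Therefore

$$\theta^\top\Lambda_0\theta=\tau\sum_l\pi_l\operatorname{Var}_{\mu_l}\big(x_i\eta(x)\big)\le\sum_le^i_l\eta(u_l)^2+K\gamma\|y\|^2 .$$

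Together with (B.2), this shows that

$$\tilde y^\top\Pi(\Lambda_0)\tilde y\le\alpha^\top D(\hat\Gamma,e^i)\alpha+K(\gamma+1/n)\,\alpha^\top\hat\Gamma\alpha .$$

Adding the contribution of $\Delta$ proves part 2. ∎

## C Proofs of Section 5

*Proof of Lemma 5.1.* Let $\varsigma=\log n$ and $\tilde u_m=u_m+\varsigma\nu_m$, where the $\nu_m\sim N(0,I_n)$ are independent of each other and of $z$. Set $S=(\Theta,\tilde u_1,\dots,\tilde u_M)$. Since $\|u_m\|^2\le n$, the mutual information between $S$ and $z$ is at most $O(1)+Mn/(2\varsigma^2)=o(n)$.

*The variables $W_t$.* The conditional law of $z_t$ given $(S,z_{<t})$ is almost surely absolutely continuous. Let $W_t$ be the image of $z_t$ under the nondecreasing map that carries this law to $N(0,1)$. Then $W_t$ is independent of $(S,z_{<t})$, and $z_t$ is almost surely a function of $(S,z_{<t},W_t)$.

Talagrand's inequality states that the monotone coupling of a law $\mu$ on $\mathbb R$ with $N(0,1)$ has mean squared difference at most $2\,\mathrm{KL}(\mu\,\|\,N(0,1))$. By the chain rule, the expected conditional divergences sum to the mutual information. Hence

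$$\mathbb E\|z-W\|^2=o(n). \tag{C.1}$$

*The vectors $h_{t,m}$.* Fix $m$ and drop it from the notation. Let $\tilde\theta_t$ be the polynomial $\exp(-\varsigma^2\Delta/2)\theta_t$, where $\Delta$ now denotes the Laplacian. It satisfies $\mathbb E_\nu\tilde\theta_t(x+\varsigma\nu)=\theta_t(x)$ for all $x$. Define

$$h_t=\nabla\tilde\theta_t(\tilde u),\qquad h^0_t=\tilde\theta_t(\tilde u)-\langle h_t,\tilde u\rangle+\varsigma^2\Delta\tilde\theta_t(\tilde u).$$

Both are functions of $(S,z_{<t})$. This completes part 1.

Condition on $z$, and expand $\tilde\theta_t(u+\varsigma\nu)=\sum_{d\le P}H_d(\nu)$ into its Hermite components. Then $H_0=\theta_t(u)$ and $H_1=\varsigma\langle\nabla\theta_t(u),\nu\rangle$, and the standard identities give

$$\mathbb E_\nu H_d^2=\frac{\varsigma^{2d}}{d!}\|\nabla^d\theta_t(u)\|_F^2,\qquad \mathbb E_\nu\|\nabla H_d\|^2=d\,\mathbb E_\nu H_d^2,\qquad \langle\nu,\nabla H_d\rangle-\Delta H_d=dH_d .$$

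It follows that $h_t^0+\langle h_t,u\rangle=\sum_d(1-d)H_d$, and so

$$h_t-\nabla\theta_t(u)=\frac1\varsigma\sum_{d\ge2}\nabla H_d,\qquad \rho_t:=\theta_t(u)-h^0_t-\langle h_t,u\rangle=\sum_{d\ge2}(d-1)H_d .$$

By (2.2), each has conditional second moment at most $K\varsigma^{2P}\|\theta_t\|^2/n$ for large $n$. By (5.1), the sums over $t$ are at most $K\varsigma^{2P}$. This proves part 2. Note also that $\mathbb E[\rho_t\mid z]=0$.

For part 3, write

$$\langle\hat G,F(u)\rangle-\sum_tW_t\langle h_t,u\rangle=\sum_t(z_t-W_t)\big(\theta_t(u)-\rho_t\big)+\sum_tW_th^0_t+\sum_tz_t\rho_t,$$

and multiply by $\lambda$. The second sum has mean zero because $W_t$ is independent of $(S,z_{<t})$. The third has mean zero because $\lambda$ is a function of $z$. Finally, $\sum_t\theta_t(u)^2\le\|F(u)\|^2\le Kn$, so the first sum is $o(n)$ in $L^1$ by (C.1) and Cauchy–Schwarz. ∎

*Proof of Theorem 5.1.* Fix an integer $J$. Let $r=4J^8$, $N=J2^r$ and $M=N+1$. We construct policies with $N$ rounds whose average value is at least $-\mathcal R_\beta-K/\sqrt J-o(1)$. Letting $n\to\infty$ and then $J\to\infty$ proves the theorem.

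*Step 1: summarizing the run.* Divide the evaluations into $J$ consecutive nonempty blocks of size at most $2T/J$, ending at times $t_1<\dots<t_J=T$. Apply Lemma 4.1 to the empirical distribution of the queries in each block. List the components block by block as $\mu_1,\dots,\mu_N$. Let $u_l$ be their means and $\pi_l$ their shares of the whole budget. Then $\sum_l\pi_ls(\mu_l)^{1/4}\le1/J$, and the components of block $j$ are functions of $z_{\le t_j}$. Let $u_M$ be the output.

Let $\Theta$ record the numbers $\pi_l$ and $R(u_m,u_{m'})$, rounded to a grid of mesh $\delta\le1/(JM)$. Step 2 will fix $\delta$, independently of $n$. Put

$$\bar\pi_l=\mathbb E[\pi_l\mid\Theta],\qquad \Gamma_{mm'}=\xi'\big(\mathbb E[R(u_m,u_{m'})\mid\Theta]\big).$$

Let $\lambda_m=\beta\bar\pi_m$ for $m\le N$, and let $\lambda_M=1-\beta$. By part 1 of Lemma 4.2, the bound $\mathbb E\|\hat G\|^2\le Kn$, and $|\pi_l-\bar\pi_l|\le\delta$,

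$$-\mathcal R_\beta\le\frac1n\sum_m\mathbb E\big[\lambda_m\langle\hat G,F(u_m)\rangle\big]+\frac KJ .$$

Apply Lemma 5.1. Let $\iota$ be an independent uniform item, and set $U_m=u_{m,\iota}$ and $\alpha_t=(h_{t,m,\iota})_{m\le M}\in\mathbb R^M$. Then

$$-\mathcal R_\beta\le\sum_m\mathbb E\Big[\lambda_mU_m\sum_t\alpha_{t,m}W_t\Big]+\frac KJ+o(1). \tag{C.2}$$

Since $u_m\in\operatorname{conv}\mathcal S$, we have $\mathbb E[U_m\mid\Theta]=0$. By construction, $\xi'(\mathbb E[U_mU_{m'}\mid\Theta])=\Gamma_{mm'}$.

*Step 2: bounding the quadratic variation.* Let $\hat Q_t=\sum_{s\le t}\alpha_s\alpha_s^\top$. Let $D_j=D(\Gamma,e)$, where $e_l=\tau\bar\pi_lv(U_l)$ for the components of the first $j$ blocks and $e_l=0$ otherwise. We claim that, for a suitable constant $K_1$ and for $\Sigma_0:=(K_1/J)(\Gamma+I)$,

$$\mathbb P\big(\hat Q_{t_j}\prec\Sigma_0+D_{j-1}\text{ for all }j\le J\big)\to1. \tag{C.3}$$

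Apply Lemma 4.2 to the components of the first $j$ blocks, with the remaining $u_m$ as the additional points. By (5.1),

$$Q^\iota_{mm'}=\sum_{t\le t_j}\partial_\iota\theta_t(u_m)\,\partial_\iota\theta_t(u_{m'}),$$

and these entries are bounded by $K$. Part 2 of Lemma 5.1 then shows that $\hat Q_{t_j}-Q^\iota\to0$ in probability, and that $\mathbb E(\hat Q_T)_{mm}=O(1)$. Also $\epsilon_\iota\to0$ in probability.

The function $D$ is uniformly continuous on bounded sets. We can therefore fix $\delta$ so small that replacing $(\hat\Gamma,\pi)$ by $(\Gamma,\bar\pi)$ changes the bound of Lemma 4.2 by at most $1/(2J)$ in operator norm. With probability tending to one, this gives

$$\hat Q_{t_j}\prec D_j+(K/J)\Gamma+I/J .$$

The resolvent identity gives $\|\Pi(\Lambda')-\Pi(\Lambda)\|\le\|\Lambda'-\Lambda\|$. Each block has total weight at most $2/J$, so (2.5) yields $D_j\preceq D_{j-1}+(K/J)\Gamma$. This proves (C.3).

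*Step 3: the policy.* Fix a value of $\Theta$. We describe a policy in innovation form with weights $\bar\pi_l$ and innovations $Z_1,\dots,Z_N$. Its seed contains the following independent variables: $\iota$, a sample of $S$ from its law given $\Theta$, a vector $y_0\sim N(0,\Sigma_0)$, and standard normal variables $\zeta'_1,\dots,\zeta'_T$.

The policy generates $W_1,\dots,W_T$, and thereby simulates the run. It maintains a vector $y$ and a matrix $\Sigma\succ0$, initially $y_0$ and $\Sigma_0$. At time $t$, the vector $\alpha_t$ is known. If no failure has occurred and $\alpha_t\alpha_t^\top\prec\Sigma$, the policy sets

$$W_t=\alpha_t^\top\Sigma^{-1}y+\big(1-\alpha_t^\top\Sigma^{-1}\alpha_t\big)^{1/2}\zeta'_t,\qquad y\leftarrow y-\alpha_tW_t,\qquad \Sigma\leftarrow\Sigma-\alpha_t\alpha_t^\top .$$

Otherwise it declares failure, sets $W_t=\zeta'_t$, and leaves $y$ and $\Sigma$ unchanged.

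After time $t_j$, the variables $U_l$ of block $j$ are known, and the policy plays them as its next $2^r$ rounds. For each of these rounds it adds $A_lZ_l$ to $y$ and $A_lA_l^\top$ to $\Sigma$. Here $A_l$ is computed by (2.4) from $\Gamma$, $\bar\pi$ and $U_1,\dots,U_l$. At the end it plays $U_M$.

The construction maintains the following invariant: given $S$, $\iota$ and the variables $W_s$ generated so far, $\Sigma$ is known and $y\sim N(0,\Sigma)$. Indeed, under this conditioning, a successful step produces a jointly Gaussian pair $(y,W_t)$ with $\operatorname{Var}W_t=1$ and $\operatorname{Cov}(y,W_t)=\alpha_t$. So $y-\alpha_tW_t$ is independent of $W_t$ and has covariance $\Sigma-\alpha_t\alpha_t^\top$. A failed step reveals nothing about $y$. The update after a block preserves the invariant because $A_l$ is known and $Z_l$ is independent of everything before it.

In particular, the $W_t$ are i.i.d. standard normal and independent of $(S,\iota)$. The simulated run therefore has exactly the law of the true run given $\Theta$. By Step 1, we have defined a valid policy, and its covariance matrix is $\Gamma$.

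*Step 4: the value.* Let $t_*$ be the time of the first failure, with $t_*=T+1$ if there is none. The final vector is

$$y=y_0+\sum_lA_lZ_l-\sum_{t<t_*}\alpha_tW_t .$$

The invariant gives $\mathbb E[U_my_m\mid\Theta]=0$. By Lemma 2.2, the value of the policy, averaged over $\Theta$, is

$$\sum_m\mathbb E\Big[\lambda_mU_m\sum_{t<t_*}\alpha_{t,m}W_t\Big]-\sum_m\mathbb E[\lambda_mU_my_{0,m}].$$

The last sum is at most $K/\sqrt J$ in absolute value, because $\sum_m\lambda_m=1$ and the diagonal entries of $\Sigma_0$ are at most $K/J$.

If $t\le t_*$ lies in block $j$, then Lemma 2.2 shows that $\Sigma=\Sigma_0+D_{j-1}-\hat Q_{t-1}$ just before step $t$. Hence (C.3) implies $\mathbb P(t_*\le T)\to0$. The event $\{t\ge t_*\}$ is determined before $W_t$ is generated, so $\sum_{t\ge t_*}\alpha_{t,m}W_t$ has second moment at most $\mathbb E(\hat Q_T)_{mm}=O(1)$. This sum vanishes unless $t_*\le T$, so it tends to zero in $L^1$. Comparison with (C.2) completes the proof. ∎

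## D Proofs of Section 6

*Proof of Lemma 6.1.* Consider a coordinate $x_{i_1}\cdots x_{i_p}$ of $x^{\otimes p}$. If $i$ is not among the indices, both terms vanish. If the indices are distinct, the two terms agree by independence. The remaining $O(n^{p-2})$ coordinates each contribute $O(n^{1-p})$ to the squared norm. ∎

*Proof of Lemma 6.2.* The rows of $\Psi_1,\dots,\Psi_J$ are orthonormal. The matrix $\Psi_j$ is a function of $Z_{<j}$, the seeds, and the uniform variables used for sampling. By Lemma 2.1, all $Z_{j,i}$ are i.i.d. standard normal and independent of the seeds and the uniform variables. This proves the first claim.

Unconditionally, the coordinates of each sample $x_t$ are therefore i.i.d. with mean zero. Its repair changes $O(\sqrt n)$ coordinates in expectation. By (2.1), $F$ is $K$-Lipschitz on $[a,b]^n$, so

$$\mathbb E\|F(x_t')-F(x_t)\|^2=O(\sqrt n). \tag{D.1}$$

The block of $L_j$ that acts on $G$ is

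$$\sqrt{\tau T_j/T}\cdot\frac1{T_j}\sum_t\chi_tF(x_t')^\top .$$

Given $u_j$, its total variance is $O(n^2/T_j)=O(\sigma^{-2})=o(n)$. The variables $\chi_{t,1},\dots,\chi_{t,n}$ are conditionally orthonormal. By Bessel's inequality and (D.1), replacing $x_t'$ by $x_t$ changes the conditional mean by $O(\sqrt n)$ in expected squared Frobenius norm. Lemma 6.1 now shows that this block is $\approx\operatorname{diag}_i\big(\sqrt{e^i_j}\big)\nabla F(u_j)$.

The block that acts on the noise of round $j$ is $E_j=T_j^{-1/2}(\chi_{t,i})_{i,t}$. The policy is interior, so $\chi$ is bounded, and

$$\mathbb E\|E_jE_j^\top-I\|_F^2=O(n^2/T_j)=o(n).$$

Any matrix $E$ with at least as many columns as rows is within $\|EE^\top-I\|_F$ of a matrix with orthonormal rows, because $|s-1|\le|s^2-1|$ for $s\ge0$. Since $T_j/n\to\infty$, we get $E_j\approx O_j$, where $O_j$ has orthonormal rows supported on the noise coordinates of round $j$.

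Let $\tilde L_j$ have the blocks $\operatorname{diag}_i\big(\sqrt{e^i_j}\big)\nabla F(u_j)$ and $O_j$, and be zero elsewhere. Then $L_j\approx\tilde L_j$ and $\|\tilde L_j\|=O(1)$. By the law of large numbers, $R(u_j,u_l)\to\mathbb E[U_jU_l]$ in $L^2$. So (2.1) gives

$$\tilde L_j\tilde L_l^\top\approx\operatorname{diag}_i\Big(\mathbf 1_{j=l}+\sqrt{e^i_je^i_l}\,\Gamma_{jl}\Big).$$

Put $\tilde\Psi_j=\sum_{l\le j}\operatorname{diag}_i(c^i_{jl})\tilde L_l$. Then $\|\tilde\Psi_j\|=O(1)$, and the definition of $c_{jl}$ gives $\tilde\Psi_j\tilde\Psi_l^\top\approx\mathbf 1_{j=l}I$.

We prove $\Psi_j\approx\tilde\Psi_j$ by induction on $j$. For $l<j$ we have $\tilde\Psi_j\Psi_l^\top\approx\tilde\Psi_j\tilde\Psi_l^\top\approx0$, so $B_j\approx\tilde\Psi_j$. Since $\tilde\Psi_j\tilde\Psi_j^\top\approx I$, there is a matrix $O$ with orthonormal rows such that $B_j\approx O$. As $\Psi_j$ is a nearest such matrix, $\Psi_j\approx B_j\approx\tilde\Psi_j$. Restricting to the $G$-block finishes the proof. ∎

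*Proof of Theorem 6.1.* Fix $m\le J+1$, and draw $x\sim\phi_{\boldsymbol w_m}$ with fresh randomness. Its repair $x'$ has the same expected loss as each subset of round $m$, or as the output if $m=J+1$. It suffices to show that $\mathbb E\langle G,F(x')\rangle/n\to\mathbb E[U_mg_m]$.

By Lemma 2.1, we may replace $G$ by $\sum_j(\Psi_j^G)^\top Z_j$, whose second moment is at most $Jn$. By (D.1), we may then replace $x'$ by $x$ at a cost of $o(n)$.

Fix $j$. Condition on the seeds, on the algorithm's sampling variables, and on $Z_{<j}$. Then $\Psi_j$ is fixed, and the pairs $(x_i,Z_{j,i})$ are independent. Let $\bar x$ and $d_i$ be the conditional means of $x$ and $Z_{j,i}x_i$. The $d_i$ are bounded. Lemmas 6.1 and 6.2 and identity (2.1) give

$$\begin{aligned}\mathbb E\langle Z_j,\Psi_j^GF(x)\rangle&=\mathbb E\sum_id_i\big(\Psi_j^G\nabla F(\bar x)^\top\big)_{ii}+O(\sqrt n)\\&=\mathbb E\sum_id_i\sum_{l\le j}c^i_{jl}\sqrt{e^i_l}\;\xi'\big(R(u_l,\bar x)\big)+o(n).\end{aligned}$$

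For $l\le j$, the overlap $R(u_l,\bar x)$ is an average of bounded i.i.d. variables with mean

$$\mathbb E\big[U_l\,\mathbb E[U_m\mid\omega,Z_{<j}]\big]=\mathbb E[U_lU_m].$$

By (2.4), it follows that $\mathbb E\langle Z_j,\Psi_j^GF(x)\rangle/n\to\mathbb E[U_mA_{j,m}Z_j]$. Summing over $j$ and applying Lemma 2.2 completes the proof. ∎

## E Proofs of Section 7

*Proof of Theorem 7.1.* Theorem 5.1 bounds the optimal risk from below. By Lemma 2.2, some interior policy has value at least $V_\beta(\tau)-\varepsilon$, and Theorem 6.1 applies to it. ∎

*Proof of Corollary 7.1.* An algorithm evaluates or returns at most $T+1$ distinct subsets. In order of first appearance, their variables $\zeta_C$ are i.i.d. standard normal. So the risks measured with $\ell$ and with $\tilde\ell$ differ by at most $\sigma\sqrt{2\log(2T+2)}=o(1)$. The exact oracle can be simulated from the noisy one by storing answers. Hence the lower bound carries over.

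For the upper bound, couple the runs of Algorithm 1 under the two oracles until a subset is evaluated twice. Consider the run under the noisy oracle. By Hoeffding's inequality, each repair changes at most $n^{2/3}$ coordinates, except with probability $e^{-\Omega(n^{1/3})}$. The inclusion probabilities are bounded away from $0$ and $1$. So, given the past, a sample lies within Hamming distance $n^{2/3}$ of a prescribed subset with probability $e^{-\Omega(n)}$.

Since $T=O(n^2)$, a repetition has probability $o(1)$. Finally, $\mathbb E\max_C\ell(C)^2=O(1)$, because this is a maximum over at most $2^n$ Gaussian variables of variance $\xi(1)/n$. The two risks therefore differ by $o(1)$. ∎

*Proof of Theorem 7.2.* We use the innovation form, and write $X=U_{J+1}$ and $\alpha_j=A_{j,J+1}$.

1\. Let $X_j=\mathbb E[X\mid\omega,Z_{<j}]$ and $q_j=\mathbb EX_j^2$. The $q_j$ are nondecreasing and at most one. The value of the policy is

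$$\sum_j\mathbb E[\alpha_jZ_j(X_{j+1}-X_j)]\le\sum_j\sqrt{(q_{j+1}-q_j)\,\mathbb E\alpha_j^2}. \tag{E.1}$$

Let $y=\mathbb EU_l^2$. Then $\mathbb Ev(U_l)=1-y$ and $|\mathbb E[U_lX]|=|\mathbb E[U_lX_l]|\le\sqrt{yq_l}$. Hence

$$\mathbb Ev(U_l)\,\Gamma_{l,J+1}^2\le(1-y)\,\xi'(\sqrt{yq_l})^2\le\Xi(q_l),\qquad \Xi(q):=\int_0^1\xi'(\sqrt{sq})^2\,ds .$$

Since $\Pi(\Lambda)\preceq\Lambda$, Lemma 2.2 gives $\sum_{l\le j}\mathbb E\alpha_l^2\le\tau\sum_{l\le j}\pi_l\Xi(q_l)$ for every $j$. The function $\Xi$ is nondecreasing. Summation by parts therefore yields $\sum_j\mathbb E\alpha_j^2/(\Xi(q_j)+\epsilon)\le\tau$ for every $\epsilon>0$. Applying Cauchy–Schwarz and letting $\epsilon\to0$, we find that (E.1) is at most $\big(\tau\int_0^1\Xi\big)^{1/2}$. Finally,

$$\int_0^1\Xi(q)\,dq=4\int_0^1q\log(1/q)\,\xi'(q)^2\,dq\le4\,\mathcal I(\xi).$$

2\. Let the seed contain a standard normal $Z_0$ and an independent index $N$ with $\mathbb P(N=j)=2^{-j-1}$ for $j\ge0$. If $N\le J$, set $X=b$ when $Z_N>z_\kappa$ and $X=a$ otherwise. If $N>J$, set $X=0$. Let $U_j=X$ when $N<j$, and $U_j=0$ otherwise.

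These rules have mean zero, and $\mathbb E[U_jX]=1-2^{-j}=:q_j$. As $\tau\to0$, the matrix $(c_{jl})$ tends to the identity uniformly, so $\alpha_j=\sqrt{\tau\pi_jv(U_j)}\,\xi'(q_j)+o(\sqrt\tau)$. Since $v(0)=1$, the value is

$$\gamma_\kappa\sqrt\tau\sum_{j=1}^J\sqrt{\pi_j}\,2^{-j-1}\xi'(q_j)+o(\sqrt\tau).$$

With the best weights, the sum equals $\big(\sum_{j\le J}4^{-j-1}\xi'(q_j)^2\big)^{1/2}$. On the other hand,

$$\mathcal I(\xi)\le\sum_{j\ge1}\xi'(q_j)^2\int_{q_{j-1}}^{q_j}(1-q)\,dq=6\sum_{j\ge1}4^{-j-1}\xi'(q_j)^2 .$$

Letting $J\to\infty$ proves the claim.

3\. Here all entries of $\Gamma$ equal one, and $v\le1$. By Lemma 2.2,

$$\sum_j\alpha_j^2=\frac{\sum_je_j}{1+\sum_je_j}\le\frac{\tau}{1+\tau}.$$

Add to $\sum_j\alpha_jZ_j$ a multiple of a fresh standard normal variable, chosen so that the conditional variances sum to exactly $\tau/(1+\tau)$. This does not change the correlation with $X$. A sum of centered, conditionally Gaussian increments with deterministic total variance is Gaussian. Since $|X|\le1$, the value is at most the mean absolute value of an $N(0,\tau/(1+\tau))$ variable. The policy with one round, $U_1=0$ and $X=\operatorname{sign}Z_1$ attains this bound. ∎
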